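# Width over Depth: The Critical Batch Size of Deep Tanh Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Larger batches reduce the number of communication rounds of distributed stochastic gradient descent (SGD), but only up to a critical batch size. Chen et al. predicted how this threshold depends on width and depth from a ratio of expected gradient norms in random linear networks. We prove that their formula gives the critical batch size of SGD itself on deep nonlinear networks. Consider a bias-free tanh network with input dimension $K_0$ and hidden widths $K_1,\dots,K_{L-1}$, trained on Gaussian inputs labeled by a random teacher. With the best constant step size, batch size $B$ speeds up the final phase of training by a factor $\Theta(\min\{B,B^*\})$, where $1/B^*=\sum_{\ell<L}(1-\ell/L)/K_\ell$. The constants do not depend on the architecture, and the width only has to exceed the depth by a polylogarithmic factor. The law holds at every global minimum, however far the weights have moved. We extend it to arbitrary layer-wise step sizes, and to entire runs in the kernel regime.

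## 1 Introduction

In distributed training, every iteration of mini-batch SGD ends with a round of communication. Doubling the batch size $B$ roughly halves the number of rounds, as long as $B$ stays below a threshold called the *critical batch size*. Beyond it, additional gradients are mostly wasted. The threshold therefore determines how many machines can be put to use.

Chen, Wang, Zhao, Papailiopoulos and Koutris [1] proposed that the architecture controls this threshold, and their experiments showed wide networks tolerating larger batches than deep ones. Their theory is based on *gradient diversity* [2]. For random linear networks with $L$ layers, they bound a ratio of expectations from below by a quantity within a factor of four of

$$B^*=\Big(\sum_{\ell=0}^{L-1}\frac{1-\ell/L}{K_\ell}\Big)^{-1}.\tag{1}$$

Three gaps separate this calculation from a theorem about training. Their nonlinear analysis covers only two layers. A lower bound on diversity cannot show that large batches fail on deep networks. Finally, diversity is computed at the initial weights, while the convergence guarantee of [2] needs it at every iterate. This leaves the following question:

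> *Is (1) the batch size at which SGD on a deep nonlinear network actually stops scaling?*

**Our contribution.** We show that it is, for tanh networks at the standard $1/\sqrt{\text{fan-in}}$ scale, in the teacher–student model of [1]. We prove upper and lower bounds on the number of iterations that match for every batch size. For constant width $K$ and input dimension $d$, the speedup saturates at

$$B^*=\Theta\Big(\min\Big\{d,\ \frac KL\Big\}\Big).$$

The main technical result is a two-sided, non-asymptotic estimate of the largest eigenvalue of the Gauss–Newton matrix of a deep random tanh network. To connect it with training, we use the fact that with enough data every global minimum is a symmetric copy of the teacher. Since the teacher is random, a calculation at random weights then describes the *end* of every successful run.

Outside the kernel regime, our bounds concern this final phase. We do not bound the time that SGD needs to approach a global minimum.

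## 2 Related Work

**Mini-batch.** For least squares, Jain et al. [4] and Ma, Bassily and Belkin [3] identify a regime of linear speedup followed by saturation. The threshold is a squared feature norm divided by the top eigenvalue of the covariance; see [7] for a recent exact treatment of a linear neuron. Mean-square stability at a given minimum is analyzed in [5, 6]. Our reduction from SGD to a spectral problem follows these works, which take the spectrum as given. The dependence of the threshold on the model has been measured in [8, 9].

**Gradient Diversity.** Yin et al. [2] show that diversity along the trajectory suffices for linear speedup, and that it is necessary for some problems. Sankararaman et al. [10] give architecture-dependent upper bounds on a related quantity, gradient confusion. Karakida et al. [11] compute the top eigenvalue of the Fisher matrix in the mean-field limit. For odd, bias-free networks their leading term vanishes as the sample grows, and our estimate identifies what remains.

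**Width vs Depth.** The sum of reciprocal widths governs kernel fluctuations in ReLU networks [12]. It is also the expansion parameter of [13], which derives the $1/\ell$ decay of the variance in tanh networks that we use below. For linear networks, Du and Hu [14] bound products of Gaussian matrices and prove convergence of gradient descent once the width exceeds depth times data rank. Bordelon and Pehlevan [15] describe SGD on linear networks by dynamical mean-field theory. To our knowledge, no earlier work determines the critical batch size of a deep nonlinear network as a function of its width and depth.

**Identifiability.** Fefferman [16] proved by analytic continuation that a generic tanh network is determined by its function, and Vlačić and Bölcskei [17] removed his genericity conditions. Sontag [18] showed that $2p+1$ generic samples identify an analytic model with $p$ parameters. Appendix B uses these ideas to prove the version that we need.

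## 3 Setup and Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

**Fully-connected Neural Networks.** Let $L\ge2$, $K_0=d$, $K_L=1$ and $\sigma=\tanh$. The weights $w=(W_1,\dots,W_L)$, with $W_\ell\in\mathbb R^{K_\ell\times K_{\ell-1}}$, have $p$ entries in total. On input $x$, the network computes

$$z_0=h_0=x,\qquad z_\ell=\frac{W_\ell h_{\ell-1}}{\sqrt{K_{\ell-1}}},\qquad h_\ell=\sigma(z_\ell),\qquad \hat y(w;x)=z_L .$$

The teacher $w^*$ and the inputs $x_1,\dots,x_n$ have independent $\mathcal N(0,1)$ entries, and the labels are $y_i=\hat y(w^*;x_i)$. The losses are $f_i(w)=\frac12(\hat y(w;x_i)-y_i)^2$ and $F=\frac1n\sum_if_i$.

**Mini-batch SGD.** Each iteration draws $s_1,\dots,s_B$ uniformly from $[n]$ with replacement and updates

$$W_\ell\leftarrow W_\ell-\gamma\,L\nu_\ell\cdot\frac1B\sum_{k=1}^B\nabla_{W_\ell}f_{s_k}(w).\tag{2}$$

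Here $\gamma>0$ is the step size. The fixed numbers $\nu_\ell>0$ sum to one and divide the step among the layers. Plain SGD has $\nu_\ell=1/L$.

**Definition 1 (Iteration Complexity).** $T_\epsilon(B)$ is the least $T$ for which there exist $\gamma>0$ and $F_0>0$ such that

$$\mathbb E\,F(w_T)\le\epsilon F(w_0)\qquad\text{whenever }F(w_0)\le F_0 .$$

The expectation is over the batches. The step size is tuned separately for every $B$. Since $F_0$ may be arbitrarily small, a lower bound on $T_\epsilon(B)$ also applies to guarantees over larger sublevel sets.

**Architecture parameters.** Define

$$\beta_\ell=\sum_{j=0}^{\ell}\frac1{K_j},\qquad\beta=\beta_{L-1},\qquad\frac1{B^*}=\sum_{\ell=1}^L\nu_\ell\,\beta_{\ell-1}.\tag{3}$$

For plain SGD this is (1). In general, $1/\beta\le B^*\le d$.

## 4 Main Results

Fix a failure probability $\delta\in(0,1)$. In each theorem, $C$ is a sufficiently large constant that depends only on $\delta$. The proofs are in the appendices.

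**Warmup: Random Weights.** Let

$$\phi(x)=\big(\sqrt{L\nu_\ell}\,\nabla_{W_\ell}\hat y(w^*;x)\big)_{\ell=1}^L\in\mathbb R^p,\qquad G=\frac1n\sum_{i=1}^n\phi(x_i)\phi(x_i)^\top .$$

**Theorem 1.** *Suppose that $n\ge CB^*\log p$ and $C\beta\log^2(n+p)\le1$. With probability at least $1-\delta$,*

$$\max_i|\phi(x_i)|^2\le C,\qquad\operatorname{tr}G\ge\frac1C,\qquad\frac1{CB^*}\le\|G\|\le\frac C{B^*}.$$

Informally, a constant fraction of the energy of $h_\ell$ lies in about $1/\beta_\ell$ directions, and no direction carries more than an $O(\beta_\ell)$ fraction. Each layer makes the features of different inputs a little more similar, and the nonlinearity does not undo this. The gradient of layer $\ell$ inherits the similarity of $h_{\ell-1}$.

**Training Multilayer Nonlinear Networks.** The following is our main result.

**Theorem 2.** *Suppose that $n>2p$ and $C\beta\log^2n\le1$. With probability at least $1-\delta$ over the teacher and the data, there exist $\mu\in(0,C/p]$ and $\epsilon_0>0$ such that, for all $B\ge1$ and $0<\epsilon\le\epsilon_0$,*

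$$\frac1{C\mu}\Big(\frac1B+\frac1{B^*}\Big)\log\frac1\epsilon\ \le\ T_\epsilon(B)\ \le\ \frac C\mu\Big(\frac1B+\frac1{B^*}\Big)\log\frac1\epsilon .\tag{4}$$

*In particular,*

$$\frac{T_\epsilon(1)}{T_\epsilon(B)}=\Theta\big(\min\{B,B^*\}\big).$$

*Moreover, let $\gamma=C^{-1}(1/B+1/B^*)^{-1}$. From any starting point, almost surely either $\inf_tF(w_t)>0$ or $F(w_t)=O(e^{-\gamma\mu t/2})$.*

The number $\mu$ is the smallest eigenvalue of $G$. It measures the difficulty of the problem for serial SGD and cancels from the speedup.

Suppose that all hidden layers have width $K$. The hypothesis on $\beta$ then asks for $d\gtrsim\log^2n$ and $K\gtrsim L\log^2n$, and plain SGD has

$$\frac1{B^*}=\frac1d+\frac{L-1}{2K}.$$

We draw three consequences.

First, depth limits parallelism when the number of parameters is fixed. If $K/L\le d\le KL$, then $p=\Theta(LK^2)$ and the best possible speedup is $\Theta(\sqrt p/L^{3/2})$. Since $\mu\le C/p$, every batch size needs $\Omega(\sqrt p\,L^{3/2}\log\frac1\epsilon)$ rounds.

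Second, width stops helping at $K\approx dL$. When the widths vary, (1) shows that a narrow layer costs more near the input than near the output.

Third, the theorem covers other parameterizations. SGD on the matrices $W_\ell/\sqrt{K_{\ell-1}}$, as in common software, has $\nu_\ell\propto K_{\ell-1}$ and gives the same order of $B^*$ when $d\le KL$. The choice $\nu_\ell\propto\ell^{-3}$ gives $B^*=\Theta(\min\{d,K\})$ regardless of depth, although it also changes $\mu$.

**Overparameterized Networks.** When $n\le p$, the same law governs entire runs in the kernel regime of [19]. Let $w^*$ now denote the random initialization, and let the labels be arbitrary. Train the model $\alpha(\hat y(w;x)-\hat y(w^*;x))$ from $w_0=w^*$ with step size $\gamma/\alpha^2$. Let $T^{\rm ker}_\epsilon(B)$ be the least $T$ for which some $\gamma$ achieves $\lim_{\alpha\to\infty}\mathbb EF(w_T)\le\epsilon F(w_0)$ for all labels.

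**Theorem 3.** *Suppose that $CB^*\log p\le n\le p$ and $C\beta\log^2p\le1$. With probability at least $1-\delta$, there exist $\mu\in(0,C/n]$ and $\epsilon_0>0$ such that $T^{\rm ker}_\epsilon(B)$ satisfies (4) for all $B\ge1$ and $0<\epsilon\le\epsilon_0$.*

## 5 Conclusion

We determined the critical batch size of deep tanh networks up to constants, for general width profiles and layer-wise step sizes. The formula that [1] derived from gradient diversity in linear networks is both achievable and a true limit for constant-step SGD.

The phase of training before a global minimum is approached remains open. Our proof also uses that the network is odd, so networks with biases or ReLU activations need a separate analysis, as do residual and convolutional ones.

## References

1. L. Chen, H. Wang, J. Zhao, D. Papailiopoulos, P. Koutris. The effect of network width on the performance of large-batch training. arXiv:1806.03791, 2018.
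2. D. Yin et al. Gradient diversity: a key ingredient for scalable distributed learning. AISTATS, 2018.
3. S. Ma, R. Bassily, M. Belkin. The power of interpolation. ICML, 2018.
4. P. Jain et al. Parallelizing stochastic gradient descent for least squares regression. JMLR, 2018.
5. R. Mulayoff, T. Michaeli. Exact mean square linear stability analysis for SGD. COLT, 2024.
6. L. Wu, W. Su. The implicit regularization of dynamical stability in stochastic gradient descent. ICML, 2023.
7. S. Valeyre. Critical step size of stochastic gradient descent for a linear neuron. arXiv:2611.30880, 2026.
8. C. Shallue et al. Measuring the effects of data parallelism on neural network training. JMLR, 2019.
9. H. Zhang et al. How does critical batch size scale in pre-training? ICLR, 2025.
10. K. Sankararaman et al. The impact of neural network overparameterization on gradient confusion and stochastic gradient descent. ICML, 2020.
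11. R. Karakida, S. Akaho, S. Amari. Universal statistics of Fisher information in deep neural networks. AISTATS, 2019.
12. B. Hanin, M. Nica. Finite depth and width corrections to the neural tangent kernel. ICLR, 2020.
13. D. Roberts, S. Yaida, B. Hanin. *The Principles of Deep Learning Theory*. Cambridge, 2022.
14. S. Du, W. Hu. Width provably matters in optimization for deep linear neural networks. ICML, 2019.
15. B. Bordelon, C. Pehlevan. Deep linear network training dynamics from random initialization. ICML, 2025.
16. C. Fefferman. Reconstructing a neural net from its output. Rev. Mat. Iberoamericana, 1994.
17. V. Vlačić, H. Bölcskei. Affine symmetries and neural network identifiability. Adv. Math., 2021.
18. E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. J. Nonlinear Sci., 2002.
19. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.
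20. G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
21. J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
22. A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc., 1996.
23. L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.

## A Proofs for Random Weights

### A.1 Notation

Here the weights and the input $x$ are standard Gaussian, $\|\cdot\|_r$ is the $L^r$ norm over all randomness, and $\mathbb E_x$ averages over $x$ only. The letters $c,C$ denote positive absolute constants that may change from line to line, and $r$ is a positive integer. By hypothesis, we may take

$$\theta=\sqrt\beta\,\log(eL)$$

smaller than any prescribed function of $\delta$. In particular, the ranges $r\le c/\beta_\ell$ below contain all the fixed moments that we use.

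For $Z\sim\mathcal N(0,1)$, put

$$V(q)=\mathbb E\sigma(\sqrt qZ)^2,\quad v(q)=\frac{V(q)}q,\quad\kappa(q)=\mathbb E\sigma'(\sqrt qZ),\quad\chi(q)=\mathbb E\sigma'(\sqrt qZ)^2 .$$

The function $V$ increases, $v$ decreases, and $\kappa$ is Lipschitz. Each of $v,\kappa^2,\chi$ is continuous, takes values in $(0,1)$, and equals $1-2q+O(q^2)$ by Taylor expansion. Hence, for $0<q\le1$,

$$v,\kappa,\chi\ge c,\qquad c\le\frac1{V(q)}-\frac1q\le C,\qquad\Big|\log\frac\chi v\Big|+\Big|\log\frac{\kappa^2}v\Big|\le Cq^2.\tag{5}$$

Let $q_\ell=|h_\ell|^2/K_\ell$. Its deterministic counterpart is given by $Q_0=1$ and $Q_\ell=V(Q_{\ell-1})$. By (5), $Q_\ell=\Theta(1/(\ell+1))$.

For $0\le m\le\ell<L$, let $J_{\ell,m}=\partial h_\ell/\partial z_m$. Let $b_\ell=\nabla_{z_\ell}\hat y$, so that

$$\nabla_{W_\ell}\hat y=b_\ell h_{\ell-1}^\top/\sqrt{K_{\ell-1}} .$$

We write $\bar J_{\ell,m}$ and $\bar b_\ell$ for the same objects in the *linear* network with the same weights. They do not depend on $x$. For an independent standard Gaussian $g$, both $|\bar J_{\ell,m}g|^2/K_\ell$ and $|\bar b_\ell|^2$ are products of independent normalized chi-square variables, at most one for each width. They therefore have mean one, variance at most $C\beta$, and bounded fourth moments.

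### A.2 Some Helper Lemmas

**Lemma 1.** *Let $0\le X\le1+Y^2$ with $Y\sim\mathcal N(0,1)$, and let $S$ be the average of $K$ independent copies of $X$. Let $m\ge\mathbb EX$ be bounded below by an absolute constant. For $r\le cK$, we have $\mathbb E(S/m)^r\le e^{Cr^2/K}$. If also $X\ge\sigma(Y)^2$, then $\mathbb E(S/\mathbb EX)^{-r}\le e^{Cr^2/K}$.*

*Proof.* The first claim follows from $t^r\le e^{r(t-1)}$, since $X/m$ has bounded sub-exponential norm.

For the second, $U=X/\mathbb EX$ satisfies $\mathbb EU^2\le C_1$ and $\Pr(U\le s)\le C\sqrt s$. We claim that, for some absolute $a>0$,

$$\mathbb Ee^{-tU}\le(1+t/a)^{-a}\qquad\text{for all }t\ge0 .$$

If $a,t\le1/(2C_1)$, then

$$a\log(1+t/a)\le t-\frac{t^2}{2(a+t)}\le t-\frac{C_1t^2}2\le-\log\mathbb Ee^{-tU}.$$

For larger $t$, we have $\mathbb Ee^{-tU}\le\min\{1-c,\,Ct^{-1/2}\}$, which gives the claim once $a$ is small.

Now use $y^{-r}=\frac1{(r-1)!}\int_0^\infty t^{r-1}e^{-ty}dt$. The negative moments of $S/\mathbb EX$ are at most those of a Gamma variable with shape $aK$ and mean one, namely $\prod_{j=1}^r(1-j/(aK))^{-1}\le e^{Cr^2/K}$. ∎

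**Lemma 2.** *For $0\le\ell<L$ and $r\le c/\beta_\ell$,*

$$\|q_\ell\|_r\le\frac C{\ell+1},\qquad\|1/q_\ell\|_r\le C(\ell+1),\qquad\|\log(q_\ell/Q_\ell)\|_2\le C\sqrt\beta .$$

*Proof.* Put $\xi_0=q_0$ and $\xi_j=q_j/V(q_{j-1})$. Apply Lemma 1 to $X=Y^2$ for $j=0$, and to $X=\sigma(\sqrt qY)^2/\min\{q,1\}$ with $q=q_{j-1}$ otherwise. Conditionally on the earlier layers,

$$\mathbb E\,\xi_j^{\pm r}\le e^{Cr^2/K_j}.\tag{6}$$

Since $q_1\le1$ and $V(q)\ge c\min\{q,1\}$, the first two bounds hold for $\ell\le1$.

For $j\ge2$, (5) gives $1/q_j=(1/q_{j-1}+\tau_j)/\xi_j$ with $\tau_j\in[c,C]$. Writing $\Xi_j=\xi_j\cdots\xi_\ell$, we obtain

$$\frac1{q_\ell}=\frac1{q_1\Xi_2}+\sum_{j=2}^\ell\frac{\tau_j}{\Xi_j}.$$

By (6), $\|\Xi_j^{\pm1}\|_r\le e^{Cr\beta_\ell}\le C$, even conditionally on $q_1$. Minkowski's inequality gives the second bound. The inequality between harmonic and arithmetic means gives $q_\ell\le C(\ell-1)^{-2}\sum_j\Xi_j$, and hence the first.

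Finally, let $\Lambda_j=\log(q_j/Q_j)$. Then

$$\Lambda_j=\log\frac{V(q_{j-1})}{V(Q_{j-1})}+\log\xi_j .$$

The first term has modulus at most $|\Lambda_{j-1}|$, because $V$ increases and $v$ decreases. By (6), Jensen's inequality and $\log^2\xi\le\xi+\xi^{-1}-2$, the conditional mean and second moment of $\log\xi_j$ are $O(1/K_j)$. Thus $1+\mathbb E\Lambda_j^2\le(1+C/K_j)(1+\mathbb E\Lambda_{j-1}^2)$, with $\Lambda_{-1}=0$. This gives $\mathbb E\Lambda_\ell^2\le C\beta$. ∎

**Lemma 3.** *Let $0\le m\le\ell<L$, let $g\sim\mathcal N(0,I_{K_m})$ be independent of everything else, and put $s_j=|J_{j,m}g|^2/K_j$. For $r\le c/\beta_\ell$,*

$$\|s_\ell\|_r\le C\,\frac{m+1}{\ell+1},\qquad\Big\|\frac{\|J_{\ell,m}\|^2}{K_\ell}\Big\|_r\le C\beta_\ell\,\frac{m+1}{\ell+1}.$$

*Moreover, $\big\||b_\ell|^2\big\|_r\le C\ell/L$ for $1\le\ell\le L$ and $r\le c/\beta$.*

*Proof.* The case $\ell=0$ is immediate. Otherwise let $m'=\max\{m,1\}$. Since $|\sigma'|\le1$, the variable $s_{m'}$ is bounded by a product of at most two independent normalized chi-square variables. Lemma 2 then gives $\|s_{m'}/q_{m'}\|_r\le C(m+1)$.

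For $j>m'$, condition on $g$ and the earlier layers, and put $q=q_{j-1}\le1$. The ratio $s_j/s_{j-1}$ is an average of $K_j$ independent copies of $\sigma'(\sqrt qZ)^2Y^2$, where $Z,Y$ are jointly Gaussian and standard. The function $\sigma'(\sqrt qZ)^2$ decreases in $|Z|$, while $\mathbb E[Y^2\mid Z]$ is nondecreasing in $|Z|$. By Chebyshev's association inequality, the mean of each copy is at most $\chi(q)$.

Consider $\Psi_j=(s_j/q_j)e^{Hq_j}$ for a constant $H$. We have

$$\frac{\Psi_j}{\Psi_{j-1}}=\frac{s_j}{\chi(q)s_{j-1}}\cdot\frac1{\xi_j}\cdot e^{H(q_j-V(q))}\cdot\Big[\frac{\chi(q)}{v(q)}e^{-H(q-V(q))}\Big].$$

By (5), $q-V(q)\ge cq^2$, so the bracket is at most one for a large absolute $H$. Apply Hölder's inequality to the other three factors, and bound them by Lemma 1, by (6) and by Hoeffding's lemma. The conditional $r$-th moment of $\Psi_j/\Psi_{j-1}$ is then at most $e^{Cr^2/K_j}$. Hence $\|s_\ell/q_\ell\|_r\le C(m+1)$, and the first bound follows from $\|s_\ell\|_r\le\|s_\ell/q_\ell\|_{2r}\|q_\ell\|_{2r}$.

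For any matrix $J$, projecting $g$ on the top right singular vector gives

$$\mathbb E_g|Jg|^{2r}\ge\|J\|^{2r}(2r-1)!!\ge\|J\|^{2r}(r/e)^r .$$

Taking $r=\lfloor c/\beta_\ell\rfloor$ proves the second bound for this $r$, and hence for all smaller $r$.

For the last bound, $b_L=1$. If $1\le m<L$, then $b_m\cdot g$ is $\mathcal N(0,|b_m|^2)$ given everything but $g$, and is $\mathcal N(0,s_{L-1})$ given everything but $W_L$. So $|b_m|^2$ and $s_{L-1}$ have the same moments. ∎

The next lemma shows that the tanh network stays correlated with the linear network at all depths.

**Lemma 4.** *There are deterministic numbers $a_{\ell,m}=\Theta\big(\sqrt{(m+1)/(\ell+1)}\big)$ such that*

$$\mathbb E\,\big|\langle J_{\ell,m},\bar J_{\ell,m}\rangle/K_\ell-a_{\ell,m}\big|\le C\theta\,a_{\ell,m}.\tag{7}$$

*For $1\le\ell\le L$, there are deterministic numbers $a_\ell=\Theta(\sqrt{\ell/L})$ such that $\omega_\ell=b_\ell\cdot\bar b_\ell$ satisfies*

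$$\|\omega_\ell-a_\ell\|_2\le C\theta^{1/3}a_\ell.\tag{8}$$

*Proof.* Put $a_{\ell,m}=\prod_{j=\max\{m,1\}}^\ell\kappa(Q_{j-1})$. By (5) and $\sum_jQ_j^2\le C$, its square is within a constant factor of the telescoping product $\prod_jv(Q_{j-1})=\prod_jQ_j/Q_{j-1}$. This gives its order.

Let $u_j=J_{j,m}g$, $\bar u_j=\bar J_{j,m}g$ and $\rho_j=u_j\cdot\bar u_j/K_j$. Lemma 3 gives $\|\rho_j\|_4\le Ca_{j,m}$. Since $|q_j-Q_j|\le|\Lambda_j|(q_j+Q_j)$, Lemma 2 and Hölder's inequality give

$$\|q_j-Q_j\|_{4/3}\le\frac{C\sqrt\beta}{j+1}.\tag{9}$$

If $m=0$, then $\rho_m=|g|^2/d$. If $m\ge1$, then given $q_{m-1}$, the variable $\rho_m$ has mean $\kappa(q_{m-1})$ and variance at most $3/K_m$. In both cases $\mathbb E|\rho_m/a_{m,m}-1|\le C\sqrt\beta$.

For $j>m$, condition on $g$ and the earlier layers. Gaussian integration by parts shows that the conditional mean of $\rho_j$ is

$$\kappa(q_{j-1})\rho_{j-1}+\mathbb E_Z\sigma'''(\sqrt{q_{j-1}}Z)\cdot\frac{h_{j-1}\cdot u_{j-1}}{K_{j-1}}\cdot\frac{h_{j-1}\cdot\bar u_{j-1}}{K_{j-1}}.$$

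Given everything but $g$, the first fraction is a centered Gaussian with variance at most $q_{j-1}\|J_{j-1,m}\|^2/K_{j-1}$. Its $L^2$ norm is therefore at most $Ca_{j,m}\sqrt{\beta/j}$. By Cauchy–Schwarz, the second fraction has $L^2$ norm at most $C/\sqrt j$. Using (9) and the boundedness of $\sigma'''$, we can write

$$\rho_j=\kappa(Q_{j-1})\rho_{j-1}+\Delta_j+\zeta_j,\qquad\mathbb E|\Delta_j|\le Ca_{j,m}\frac{\sqrt\beta}j .$$

Here the $\zeta_j$ are martingale differences, with

$$\mathbb E\zeta_j^2\le\frac3{K_j}\,\mathbb E\frac{|u_{j-1}|^2|\bar u_{j-1}|^2}{K_{j-1}^2}\le\frac{Ca_{j,m}^2}{K_j}.$$

Divide the recursion by $a_{j,m}$ and sum over $j$. This gives $\mathbb E|\rho_\ell/a_{\ell,m}-1|\le C\theta$, and averaging over $g$ proves (7).

For (8), take $a_L=\omega_L=1$. For $\ell<L$, take $a_\ell=a_{L-1,\ell}$, and abbreviate $J=J_{L-1,\ell}$ and $\bar J=\bar J_{L-1,\ell}$. Then $\omega_\ell=W_LJ\bar J^\top W_L^\top/K_{L-1}$. Over $W_L$, this quadratic form has mean $\langle J,\bar J\rangle/K_{L-1}$ and variance at most $2\|J\|^2|\bar J|^2/K_{L-1}^2$. By Lemma 3, the expectation of this variance is at most $C\beta a_\ell^2$. So $\|\omega_\ell-a_\ell\|_1\le C\theta a_\ell$. Lemma 3 also gives $\|\omega_\ell\|_4\le Ca_\ell$, and $\|X\|_2\le\|X\|_1^{1/3}\|X\|_4^{2/3}$ finishes the proof. ∎

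**Lemma 5.** *Let $A=\bar J_{\ell,0}$, and let $P$ project on its top $k$ left singular vectors (on all of them if there are fewer). Then $\mathbb E|A-PA|^2/K_\ell\le e^{-k\beta_\ell}$.*

*Proof.* If $k\ge\min_{j\le\ell}K_j$, then $A=PA$. Otherwise fix $i>k$, and consider the squared distance from column $i$ of $\bar J_{j,0}$ to the span of the first $k$ columns. It equals one for $j=0$. Layer $j$ multiplies it by an independent chi-square variable with $K_j-k$ degrees of freedom, divided by $K_{j-1}$. Summing over $i$, and using that $PA$ is a best rank-$k$ approximation, we get

$$\frac{\mathbb E|A-PA|^2}{K_\ell}\le\prod_{j=0}^\ell\Big(1-\frac k{K_j}\Big)\le e^{-k\beta_\ell}.\qquad∎$$

### A.3 Main Proof

*Proof of Theorem 1.* Call an event *likely* if it fails with probability at most $\delta/100$. The constants $c_\delta,C_\delta$ depend only on $\delta$, and are fixed before $\theta$ is taken small. We use the following consequence of Markov's inequality.

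$(\ast)$ Suppose that finitely many events carry fixed nonnegative weights and that each fails with probability at most $s$. With probability at least $1-2s$, those that hold carry at least half of the total weight.

Let $\Sigma=\mathbb E_x\phi\phi^\top$.

*Step 1: norms and trace.* We have $|\phi|^2=\sum_\ell L\nu_\ell|b_\ell|^2q_{\ell-1}$. Lemmas 2 and 3 give $\big\||\phi|^2\big\|_r\le C$ for $r\le c/\beta$. So there is an absolute constant $R$ with

$$\Pr(|\phi|>R)\le e^{-c/\beta}\le(n+p)^{-8}.\tag{10}$$

In particular, $\max_i|\phi(x_i)|\le R$ is likely.

Also, $|b_\ell|^2\ge\omega_\ell^2/|\bar b_\ell|^2$. For each $i$ and $\ell$, the three events $\omega_\ell(x_i)\ge a_\ell/2$, $|\bar b_\ell|\le2$ and $q_{\ell-1}(x_i)\ge c_\delta/\ell$ are likely. When they hold, the $\ell$-th term of $|\phi(x_i)|^2$ is at least $c_\delta\nu_\ell$. Applying $(\ast)$ with weights $\nu_\ell/n$ gives $\operatorname{tr}G\ge c_\delta$.

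*Step 2: upper bound on $\|\Sigma\|$.* Put

$$\Gamma_\ell=\frac1{K_\ell}\sup_{|u|=1}\big(\mathbb E_x(u\cdot h_\ell)^4\big)^{1/2}.$$

The network is odd, so $\mathbb E_xh_\ell=0$. Pisier's inequality [20] states that $\mathbb E(\psi-\mathbb E\psi)^4\le C\,\mathbb E|\nabla\psi|^4$ for a smooth function $\psi$ of a standard Gaussian vector. Hence $\Gamma_\ell^2\le C\,\mathbb E_x\|J_{\ell,0}\|^4/K_\ell^2$, and Lemma 3 gives

$$\|\Gamma_\ell\|_2\le\frac{C\beta_\ell}{\ell+1}.\tag{11}$$

For a matrix $S$ with $|S|=1$, Cauchy–Schwarz applied to each row yields

$$\frac{\mathbb E_x(b_\ell^\top Sh_{\ell-1})^2}{K_{\ell-1}}\le\frac{\mathbb E_x|b_\ell|^2|Sh_{\ell-1}|^2}{K_{\ell-1}}\le(\mathbb E_x|b_\ell|^4)^{1/2}\,\Gamma_{\ell-1}.$$

The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Therefore

$$\mathbb E\|\Sigma\|\le C\sum_\ell L\nu_\ell\cdot\frac\ell L\cdot\frac{\beta_{\ell-1}}\ell=\frac C{B^*},$$

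and $\|\Sigma\|\le C_\delta/B^*$ is likely.

*Step 3: lower bound on $\|\Sigma\|$.* We test against $\psi(x)=\bar b_0\cdot x$, the output of the linear network. By Cauchy–Schwarz, $|\mathbb E_x\phi\psi|^2\le\|\Sigma\|\,|\bar b_0|^2$. Multiplying block $\ell$ of $\mathbb E_x\phi\psi$ on the left by the unit vector $\bar b_\ell^\top/|\bar b_\ell|$ gives

$$\|\Sigma\|\,|\bar b_0|^2\ge\sum_{\ell=1}^LL\nu_\ell\,\frac{|\mathbb E_x[\omega_\ell h_{\ell-1}\psi]|^2}{K_{\ell-1}|\bar b_\ell|^2}.\tag{12}$$

Fix $\ell$. The bounds $|\bar b_0|,|\bar b_\ell|\in[\frac12,2]$ are likely. Write

$$K=K_{\ell-1},\qquad A=\bar J_{\ell-1,0},\qquad N=\mathbb E_x[h_{\ell-1}x^\top]=\mathbb E_xJ_{\ell-1,0},$$

where the last equality is Gaussian integration by parts.

By (7), $\langle N,A\rangle/K\ge c/\sqrt\ell$ is likely. By Lemma 3, $\mathbb E|N|^2/K\le C/\ell$. Apply Lemma 5 with $k=\lceil C_\delta/\beta_{\ell-1}\rceil$. Then

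$$\mathbb E\,|\langle N,A-PA\rangle|/K\le Ce^{-C_\delta/2}/\sqrt\ell .$$

For $C_\delta$ large, Markov's inequality gives, on a further likely event,

$$\frac c{2\sqrt\ell}\le\frac{\langle N,PA\rangle}K\le\frac{\sqrt k\,|NA^\top|}K .$$

Next, $\mathbb E_x[h_{\ell-1}\psi]=N\bar b_0=NA^\top\bar b_{\ell-1}$. Given all layers except $W_\ell$, the matrices $N,A$ are fixed and $\bar b_{\ell-1}\sim\mathcal N(0,|\bar b_\ell|^2I/K)$. Every nonzero matrix $S$ satisfies $\mathbb Ee^{-t|Sg|^2}\le(1+2t|S|^2)^{-1/2}$, and hence $\Pr(|Sg|^2\le s|S|^2)\le C\sqrt s$. So, on another likely event,

$$\frac{|\mathbb E_x[h_{\ell-1}\psi]|^2}K\ge c_\delta\frac{|NA^\top|^2}{K^2}\ge c_\delta\frac{\beta_{\ell-1}}\ell.\tag{13}$$

It remains to replace $\omega_\ell$ by $a_\ell$. Hölder's inequality gives

$$\frac{|\mathbb E_x[(\omega_\ell-a_\ell)h_{\ell-1}\psi]|^2}K\le\sqrt3\,|\bar b_0|^2\,\Gamma_{\ell-1}\,\mathbb E_x(\omega_\ell-a_\ell)^2 .$$

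By (8) and (11), on two more likely events this is at most $C_\delta\theta^{2/3}a_\ell^2\beta_{\ell-1}/\ell$. For small $\theta$, that is less than $a_\ell^2/4$ times the right side of (13). Since $a_\ell^2=\Theta(\ell/L)$, the $\ell$-th term of (12) is then at least $c_\delta\nu_\ell\beta_{\ell-1}$. Applying $(\ast)$ with weights $\nu_\ell\beta_{\ell-1}$ proves $\|\Sigma\|\ge c_\delta/B^*$.

*Step 4: from $\Sigma$ to $G$.* Let $X_i=\phi(x_i)\phi(x_i)^\top\mathbf 1\{|\phi(x_i)|\le R\}$, so that $nG=\sum_iX_i$ on the first event of Step 1. By (10) and $B^*\le p$, it is likely that $\|\Sigma-\mathbb E_xX_i\|\le p^{-2}$, which is at most half of the bound in Step 3. Condition on the weights.

The matrix Chernoff bound [21] gives

$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge s\Big)\le p\,e^{-s/R^2}\qquad\text{for }s\ge e^2n\|\Sigma\| .$$

Taking $s=C_\delta n/B^*$ and using $n\ge CB^*\log p$ proves the upper bound on $\|G\|$.

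For the lower bound, let $u$ be a top unit eigenvector of $\Sigma$. The variables $u^\top X_iu$ are independent, lie in $[0,R^2]$ and have mean at least $c_\delta/B^*$. By Chebyshev's inequality, their average is likely at least half of their mean. The failure probabilities of the four steps sum to less than $\delta$. ∎

## B Proofs for the Global Minima

A *copy* of $w$ is obtained by permuting the neurons within hidden layers and negating the incoming and outgoing weights of some of them. These finitely many maps are orthogonal and preserve $\hat y$. In this appendix we only need $K_\ell\ge2$ for $\ell<L$.

Let $g_\ell:\mathbb R^{K_\ell}\to\mathbb R$ be the map from $h_\ell$ to the output. Let $\mathcal U$ be the set of weights such that, for each $1\le\ell<L$:

- the rows of $W_\ell$ are pairwise linearly independent;
- no first partial derivative of $g_\ell$ vanishes at a point of $\{\pm1\}^{K_\ell}$.

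The second condition holds when all weights are positive. So $\mathcal U$ is the complement of finitely many zero sets of nonzero analytic functions. It is open, has full measure and is closed under taking copies. Call $w\in\mathcal U$ *generic* if the rows of each $W_\ell$ are also linearly independent over $\mathbb Q$. Almost every $w$ is generic.

**Lemma 6.** *If $w$ is generic and $w'\in\mathcal U$ computes the same function, then $w'$ is a copy of $w$.*

*Proof.* Let $a_j$ and $a_j'$ be the rows of $W_1/\sqrt d$ and $W_1'/\sqrt d$. Consider the function $y\mapsto\lim_{t\to\infty}\hat y(w;tx+y)$. It is constant if $x$ is orthogonal to no row. If $x$ is orthogonal to $a_j$ alone, it equals

$$g_1(\pm1,\dots,\sigma(a_j\cdot y),\dots,\pm1),$$

which is not constant. The same holds for $w'$, so the two networks have the same hyperplanes $a_j^\perp$. After passing to a copy of $w'$, we have $a_j'=c_ja_j$ with $c_j>0$. As $\tau=a_j\cdot y\to\infty$, the displayed function approaches its limit at the exact rate $e^{-2\tau}$ for $w$, and $e^{-2c_j\tau}$ for $w'$. Thus $c_j=1$ and $W_1'=W_1$.

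Choose $x$ such that the numbers $a_j\cdot x$ are independent over $\mathbb Q$. As functions of $\tau$, all preactivations of both networks at the input $\tau x$ extend holomorphically to the complement of a closed countable subset of $\mathbb C\setminus\mathbb R$. This follows by induction on the layer: such a complement is connected, and a holomorphic function on it that vanishes at $0$ meets the poles of $\tanh$ in a relatively closed countable set. By the identity theorem, the two outputs agree on this domain.

At $\tau=it$, the first layer outputs $i(\tan(t\,a_j\cdot x))_j$. By Kronecker's theorem these points are dense in $i\mathbb R^{K_1}$, even with countably many $t$ removed. Both $g_1$ and $g_1'$ are holomorphic near $0$, so they agree near $0$ on $i\mathbb R^{K_1}$. They therefore have the same Taylor series, and $g_1=g_1'$ on $\mathbb R^{K_1}$.

These are networks with one layer fewer that satisfy the same hypotheses. Induction ends at a single linear layer, where the claim is trivial. ∎

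**Lemma 7.** *Let $n>2p$. Almost surely, the zeros of $F$ are exactly the copies of $w^*$, the matrix $G$ is positive definite, and every sequence with $F(w_k)\to0$ approaches the set of copies. If instead $n\le p$, the vectors $\phi(x_i)$ are almost surely linearly independent.*

*Proof.* The map $\hat y$ is definable in the real exponential field, which is o-minimal [22]. We use four standard facts about definable sets [23, Chapter 4]:

- definable maps do not increase dimension;
- if all fibers of a definable map have dimension at most $k$, the dimension of its domain exceeds that of its image by at most $k$;
- $\dim(\overline S\setminus S)<\dim S$ for nonempty $S$;
- a definable subset of $\mathbb R^m$ is null if and only if its dimension is below $m$.

Consider the tuples $(w,w',x_1,\dots,x_n)$ for which $w$ and $w'$ compute different functions that agree at every $x_i$. By analyticity, they form a set of dimension at most $2p+n(d-1)<nd$. Hence, for almost all data, $\Phi(w)=(\hat y(w;x_i))_{i\le n}$ determines the function computed by $w$. Fix such data.

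The derivative $D\Phi$ has its maximal rank on an open set of full measure. If this rank were below $p$, the constant rank theorem would give a fiber of positive dimension in $\mathcal U$ through a generic point, contradicting Lemma 6. So the set $\mathcal E$ of weights that lie outside $\mathcal U$ or have $\operatorname{rank}D\Phi<p$ has dimension below $p$.

Let $\mathcal Y_\infty$ be the set of finite limits of $\Phi(w_k)$ along sequences with $|w_k|\to\infty$. Put $S=\{(w/\sqrt{1+|w|^2},\Phi(w))\}$, which has dimension $p$. Then $\mathcal Y_\infty$ is a projection of $\overline S\setminus S$, so $\mathcal Y=\Phi(\mathcal E)\cup\mathcal Y_\infty$ has dimension below $p$. Outside $\mathcal E$ the fibers of $\Phi$ are discrete. Hence $\Phi^{-1}(\mathcal Y)$ is null.

Almost surely, then, $w^*$ is generic and $\Phi(w^*)\notin\mathcal Y$. Every zero of $F$ lies outside $\mathcal E$, and so is a copy of $w^*$ by Lemma 6. The full rank of $D\Phi(w^*)$ gives $G\succ0$. A sequence with $F(w_k)\to0$ is bounded, and its limit points are zeros of $F$.

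Finally, rank $p$ with $2p+1$ samples shows that, for $n\le p$, the Gram determinant of $\phi(x_1),\dots,\phi(x_n)$ is a nonzero analytic function of the weights and the inputs. ∎

## C Proofs for Mini-batch SGD

In the coordinates $W_\ell/\sqrt{L\nu_\ell}$, the update (2) is plain SGD and $\phi_i=\phi(x_i)$ is the gradient of the output at $w^*$. We work in these coordinates. Let $\lambda$ and $\mu$ be the largest and smallest eigenvalues of $G$, and let $R\ge\max_i|\phi_i|$. Define

$$\hat G=\frac1B\sum_{k=1}^B\phi_{s_k}\phi_{s_k}^\top,\qquad M=I-\gamma\hat G,\qquad\mathcal M(S)=\mathbb E[MSM].$$

On symmetric matrices, $\mathcal M$ is self-adjoint and preserves the semidefinite order. Also,

$$\mathbb E\hat G^2=\Big(1-\frac1B\Big)G^2+\frac1{Bn}\sum_i|\phi_i|^2\phi_i\phi_i^\top.\tag{14}$$

Part (a) of the next lemma is the argument of [3]. Part (b) uses necessary conditions for mean-square stability, as in [5, 6].

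**Lemma 8.** *Suppose that $0<\mu\le\lambda/4$.*

*(a) If $\gamma\le(\lambda+R^2/B)^{-1}$, then $\mathcal M(I)\preceq(1-\gamma\mu)I$ and $\mathcal M^T(G)\preceq\frac\lambda\mu e^{-\gamma\mu T}G$.*

*(b) If $\mathcal M^T(G)\preceq\epsilon G$ for some $\gamma>0$ and $\epsilon\in(0,1)$, then*

$$T\ge\frac{\lambda+\operatorname{tr}G/B}{16\mu}\log\frac1\epsilon .$$

*Proof.* (a) By (14), $\mathbb E\hat G^2\preceq(\lambda+R^2/B)G$, so $\mathcal M(I)\preceq I-\gamma G$. Now iterate and use $\mu I\preceq G\preceq\lambda I$.

(b) Every symmetric matrix lies between two multiples of $G$, and $\mathcal M^{kT}(G)\preceq\epsilon^kG$. So the spectral radius of $\mathcal M$, and hence each of its Rayleigh quotients, is at most $\epsilon^{1/T}<1$.

If $u$ is a unit eigenvector of $G$ with eigenvalue $t$, the quotient at $uu^\top$ is $\mathbb E(u^\top Mu)^2\ge(1-\gamma t)^2$. This gives $\gamma<2/\lambda$ and $(1-\gamma\mu)^2\le\epsilon^{1/T}$. The quotient at $I$, together with (14), gives

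$$2\gamma\operatorname{tr}G>\gamma^2\operatorname{tr}\mathbb E\hat G^2\ge\gamma^2(\operatorname{tr}G)^2/B .$$

Thus $1/\gamma\ge(\lambda+\operatorname{tr}G/B)/4$. Since $\gamma\mu\le1/2$, we have $e^{-4\gamma\mu}\le(1-\gamma\mu)^2$, and so $T\ge\log(1/\epsilon)/(4\gamma\mu)$. ∎

*Proof of Theorem 2.* We have $n>p\ge dK_1\ge B^*/\beta$, so the hypotheses of Theorem 1 hold when $C$ is large. Work on the events of Theorem 1 and Lemma 7. Then $0<\mu\le R^2/p$ and $\mu/\lambda\le C_\delta\beta\le1/4$. Moreover,

$$\lambda+\frac{R^2}B=\Theta\Big(\frac1B+\frac1{B^*}\Big),\qquad\lambda+\frac{\operatorname{tr}G}B=\Theta\Big(\frac1B+\frac1{B^*}\Big).\tag{15}$$

By Lemma 7, the set $\{F\le F_0\}$ shrinks to the copies of $w^*$ as $F_0\to0$. SGD commutes with the symmetries, so it suffices to start near $w^*$. All residuals vanish there, and $v_t=w_t-w^*$ satisfies $v_{t+1}=M_tv_t+O(|v_t|^2)$, with independent copies $M_t$ of $M$. For fixed $T$ and $B$ there are finitely many sequences of batches. Hence, as $v_0\to0$,

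$$\mathbb EF(w_T)=\tfrac12v_0^\top\mathcal M^T(G)v_0+O(|v_0|^3),\qquad F(w_0)=\tfrac12v_0^\top Gv_0+O(|v_0|^3).$$

The guarantee of Definition 1 therefore implies $\mathcal M^T(G)\preceq\epsilon G$. Lemma 8(b) and (15) give the lower bound in (4).

Conversely, since $G\succ0$, the guarantee follows from $\mathcal M^T(G)\preceq\frac\epsilon2G$. By Lemma 8(a), this holds with

$$\gamma=\Big(\lambda+\frac{R^2}B\Big)^{-1},\qquad T=\Big\lceil\frac1{\gamma\mu}\log\frac{2\lambda}{\mu\epsilon}\Big\rceil .$$

For $\epsilon\le\epsilon_0=\mu/(3\lambda)$, we have $T\le3\log(1/\epsilon)/(\gamma\mu)$. With (15), this is the upper bound.

For the last claim, the stated step size satisfies the hypothesis of Lemma 8(a). So there is a radius $r>0$ such that, within distance $r$ of any copy, the displacement $v_t$ from that copy obeys

$$\mathbb E\big[|v_{t+1}|^2\,\big|\,w_t\big]\le e^{-\gamma\mu/2}|v_t|^2 .$$

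Started at any time and stopped on leaving the ball, $e^{\gamma\mu t/2}|v_t|^2$ is a nonnegative supermartingale, and so is almost surely bounded. From distance at most $r/2$, the probability of ever leaving is at most $1/4$. Almost surely, then, only finitely many such exits occur. If $\inf_tF(w_t)=0$, Lemma 7 shows that the run is within $r/2$ of a copy at arbitrarily late times. It therefore eventually stays in one ball, where $F(w_t)=O(|v_t|^2)=O(e^{-\gamma\mu t/2})$. ∎

*Proof of Theorem 3.* By Lemma 7, the $\phi_i$ span a space $\mathcal S$ of dimension $n$. The label vectors are exactly the vectors $(\phi_i\cdot u)_i$ with $u\in\mathcal S$. For each fixed sequence of batches, induction on $t$ shows that $\alpha(w_t-w^*)-u$ converges as $\alpha\to\infty$ to $v_t$, where $v_0=-u$ and $v_{t+1}=M_tv_t$. The limiting loss is $\frac12v_t^\top Gv_t$.

The space $\mathcal S$ is invariant under every $M_t$. So the guarantee that defines $T^{\rm ker}_\epsilon(B)$ is equivalent to $\mathcal M^T(G)\preceq\epsilon G$ on $\mathcal S$. On the event of Theorem 1, the smallest eigenvalue of $G$ on $\mathcal S$ satisfies $0<\mu\le R^2/n\le\lambda/4$. Lemma 8, applied on $\mathcal S$, and (15) now give both bounds as before. ∎
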